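# Limits of reformulation for reverse propagation of McCormick relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Reverse McCormick propagation relaxes implicitly defined mappings by sweeping forward and backward through the constraints, and its performance depends on how these are written. Here, the number of sweeps is studied over all reformulations that are fixed before the parameter box is subdivided, with any finite number of auxiliary variables and redundant constraints. Three regimes occur. For every polynomial system on a box, singular or not, some reformulation converges geometrically to the exact bounds at every feasible parameter value; no bound on its size is given. An algebraic reformulation that converges faster at all these values exists if and only if the exact bounds are piecewise expressible by real radicals, and then a fixed number of sweeps suffices. If they are nowhere so expressible on an open set, $\Theta(\log(1/w))$ sweeps are necessary and sufficient for second-order accuracy at its generic points, on boxes of width $w$. Finally, for the regular equation $z+e^z=p$, every reformulation built from arithmetic, roots, exp and log has worst-case error at least $ck^{-M}$ after $k$ sweeps, where $c$ and $M$ depend on the reformulation. Uniform second-order accuracy then takes a power of $1/w$ sweeps, even if exact interval bounds are supplied for all factors.

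**Keywords** Constraint propagation · McCormick relaxations · Convergence order · Reformulation · Solvability by radicals

**Mathematics Subject Classification** 90C26 · 65G40 · 14P10 · 12H05

## 1 Introduction

The constraints of a continuous constraint satisfaction problem (CSP) can be written in many ways. Terms can be regrouped, auxiliary variables introduced and implied constraints appended, all without changing the solutions. Propagation methods treat one operation at a time and are very sensitive to these choices, so a poor result on one formulation says little about the method. This contribution studies what reverse McCormick propagation [22] can achieve when the formulation is chosen as well as possible.

### 1.1 Review of convergence results for constraint propagation

Benhamou et al. [3] introduced forward and reverse interval sweeps on expression trees, and Vu et al. [20] carried them over to directed acyclic graphs. Wechsung et al. [22] replaced the intervals by McCormick objects. Their sweeps bound the dependent variables by convex and concave functions of the remaining variables, the parameters $p$.

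Convergence can fail in very simple cases. For $z_1+z_2=p$, $z_1-z_2=0$ and $p=0$, the box $[-1,1]^2$ is never reduced. Neumaier [14] treats this effect, and its repair by preconditioning, for the interval Gauss–Seidel method. Belotti et al. [2] showed that propagation on linear constraints need not terminate, and computed its limit by linear programming. These results concern particular formulations. For finite domains, Bessiere et al. [4] proved size bounds valid for all decompositions of a constraint. We know of no earlier bound on the number of sweeps that holds for all formulations of a continuous problem.

### 1.2 Connection to global optimization

Branch-and-bound methods need bounds of second order to avoid large clusters of boxes near a minimizer [9,21]. Bompadre and Mitsos [6] established this order for McCormick relaxations of explicit functions under smoothness assumptions. Kannan and Barton [12] analyzed reduced-space schemes and showed that constraint propagation can raise their order. Stuber et al. [17] relaxed implicit functions by linearizing anew on each box.

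Wechsung et al. [22, Sect. 9] left two questions about their reduced-space relaxation (R1) open. The first is when it converges at all; they suggested that there must be at most one feasible point for each $p$. The second concerns its order, for which they had no quadratic guarantee.

### 1.3 Replacing one formulation with all formulations

Both questions are addressed here with the formulation left free. Several classical ideas are used. The construction adapts a valuation-theoretic argument of van den Dries et al. [19]. The lower bounds use Liouville's theory of closed forms [15,16] and a lemma of Ax [1]. These methods are known to exclude closed forms for Lambert's equation [7,11], but the absence of a closed form does not explain the slowest regime found below. Doyle and McMullen [8] related Galois groups to a different class of iterations.

Section 2 describes the results and Sect. 3 fixes the model. Section 4 constructs convergent reformulations. Sections 5 and 6 prove the lower bounds. Section 7 draws consequences for global optimization, Sect. 8 gives examples, and Sect. 9 concludes.

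## 2 Description of the results

Suppose that the parameter box is a single point, and that the error in $z$ must be at most $\varepsilon$ for every $p$. The table shows how many sweeps are needed when any reformulation over the library of [22] is allowed. The boxes are specified in Sect. 8.

| Constraint | Number of sweeps |
|---|---|
| $4z^3+3z=p$ | $O(1)$ |
| $4z^3-3z=p$, or $z^5+z=p$ | $\Theta(\log(1/\varepsilon))$ |
| $z+e^z=p$ | $\Omega(\varepsilon^{-1/M})$, with $M$ depending on the reformulation |

For polynomial systems with unique solutions and their algebraic reformulations, only the first two rows occur (Theorem 1 and Corollary 1). Singular solutions are no obstacle, because they can be resolved into roots, quotients and uniform contractions. Conversely, a factor that cannot be obtained by inverting operations one at a time keeps a fixed fraction of its uncertainty in each sweep (Theorems 2 and 3).

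The last row has a different cause (Theorem 4). An update for $b=e^a$ only compares the ranges of $a$ and $b$. It is therefore slow to reject a sequence of points in which $b$ at each point equals $e^a$ at the next. Such sequences will be shown to exist in every reformulation.

The reformulation may be arbitrarily large, but it must not change from box to box. Methods that propagate a new linearization on each box, such as [17], are outside the lower bounds.

## 3 Preliminary definitions and results

All norms are maximum norms. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 3.1 Constraint satisfaction problems and reformulations

Factorable functions are built from variables, real constants, sums, products and a library $\mathscr L$ of univariate functions. The library $\mathscr L_{\rm alg}$ consists of negation, the reciprocal, powers and roots, and a CSP over it is called *algebraic*. Adding exp and log gives $\mathscr L_{\exp}$, which contains the library of [22, Sect. 8]. A library is *tame* if it contains $\mathscr L_{\rm alg}$ and its members are definable in a common o-minimal structure [18]. The library $\mathscr L_{\exp}$ is tame [23].

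A CSP consists of finitely many factorable equations and weak inequalities. Its variables are parameters $p$ in a compact box $P_0\subset\mathbb R^n$ and dependent variables with compact initial intervals.

**Assumption 1** Every CSP considered has a nonempty compact feasible set, and its natural McCormick extensions are defined on its initial box. Arithmetic is exact.

We single out one dependent variable $z$ and study its lower bound; upper bounds are symmetric. Let $\Gamma$ and $K$ be the projections of the feasible set onto $(z,p)$ and onto $p$. Define

$$F(p)=\min\{z:(z,p)\in\Gamma\},\qquad F_\delta(p)=\min\{F(q):\|q-p\|\le\delta\}-\delta,$$

with $\min\emptyset=+\infty$. By compactness, $F_\delta(p)\to F(p)$ as $\delta\downarrow0$.

**Definition 1** A *reformulation* of a CSP is a CSP with the same parameters and the same $P_0$, whose dependent variables include the original ones, and whose feasible set projects onto the original feasible set.

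**Definition 2** An *$\mathscr L$-formula* is a finite real expression in $p$ built from constants, field operations, members of $\mathscr L$, and their inverses on intervals of strict monotonicity. An $\mathscr L_{\rm alg}$-formula is called *radical*. The function $F$ is *piecewise radical* if there are finitely many radical formulas such that, at each $p\in K$, one of them is defined and equals $F(p)$.

### 3.2 McCormick sweeps

Each of the $N$ factors $v_1,\dots,v_N$, variables included, carries an object $\mathscr V=(v^B,v^C)$ with a box part and a relaxation part. An object *contains* a number if both parts do.

Let $P\subset P_0$ be a box and $p\in P$. The parameters start with the objects $(P_j,[p_j,p_j])$. For a dependent variable, both parts start as its initial interval. Other factors are unrestricted until first evaluated. A *sweep* consists of a forward pass, intersection with the constraints, and a reverse pass [22, Definition 22 and Fig. 2]. Let $\check F_k(P,p)$ be the lower endpoint of $z^C$ after $k$ sweeps, or $+\infty$ if an object has become empty.

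The rules of [22] preserve the inclusion $v^C\subset v^B$, and the objects of variables only shrink. The box parts follow reverse interval propagation, which is independent of $p$ and inclusion monotonic.

The lower bounds use only that the updates are *sound* [22, Definitions 15 and 21]: a point on the graph of an operation that is contained in the objects before its update is still contained afterwards. A sweep has at most $2N$ such updates.

**Definition 3** *Valid bounds* for $P$ are intervals that contain the factor values of all feasible points with parameter in $P$. Sweeps *with valid bounds* may intersect the objects with any such intervals at any time.

This covers bounds inherited from a parent node and even the exact ranges of all factors.

For the construction we use the rules of [22], with exact ranges and envelopes for univariate functions. Each added constraint has its own intermediate factors. Write $w(\mathscr V)$ and $\omega(\mathscr V)$ for the widths of $v^B$ and $v^C$, and $|\mathscr V|$ for the largest absolute value in $v^B$.

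**Lemma 1** *Let $y$ be a variable, and let $e,b$ be expressions with objects $\mathscr E,\mathscr B$ in the forward pass of a sweep in which no object becomes empty.*

*(a) If $y\le e$ is a constraint, then after the sweep both upper endpoints of $\mathscr Y$ are at most those of $\mathscr E$. The analogous statements hold for $y\ge e$ and $y=e$.*

*(b) If $yb=e$ is a constraint and $0\notin b^B$, then after the sweep $\mathscr Y\subset\mathscr E'\times(1/\mathscr B')$ for some $\mathscr E'\subset\mathscr E$ and $\mathscr B'\subset\mathscr B$.*

*(c) Both widths are additive under sums, and*

$$w(\mathscr X\mathscr Y)\le|\mathscr Y|w(\mathscr X)+|\mathscr X|w(\mathscr Y),\qquad \omega(\mathscr X\mathscr Y)\le|\mathscr Y|\omega(\mathscr X)+|\mathscr X|\omega(\mathscr Y)+w(\mathscr X)w(\mathscr Y).$$

*If $u$ is $C^2$ on a fixed compact interval containing $x^B$, then $w(u(\mathscr X))\le Cw(\mathscr X)$ and $\omega(u(\mathscr X))\le C(\omega(\mathscr X)+w(\mathscr X)^2)$.*

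*Proof* Parts (a) and (b) are the reverse rules for sums, products and negation [22, Lemmas 3, 5 and 6]. The box estimates are standard. The product rule bounds $\omega(\mathscr X\mathscr Y)$ by

$$\underline y(x_1-x_2)+\overline x(y_1-y_2)+(\overline x-\underline x)(y_2-\underline y)$$

for some $x_1,x_2\in x^C$ and $y_1,y_2\in y^C$. The univariate rule evaluates the envelopes at points of $x^C$, and these differ from $u$ by $O(w(\mathscr X)^2)$; compare [6]. □

### 3.3 Real algebraic geometry

We use the following facts [5, Sects. 2.6–2.8], in which all sets and functions are semialgebraic.

- **(F1)** Let $h$ be continuous on a compact set. If $g$ is continuous there and vanishes where $h$ does, then $|g|\le C|h|^{1/l}$ for some integer $l\ge1$. If $g$ is continuous and nonzero on $\{h\ne0\}$, then $|g|\ge c|h|^M$ there for some $M\ge1$.
- **(F2)** An open set is a finite union of *basic* open sets $\{g_1>0,\dots,g_l>0\}$, with polynomials $g_j$.
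- **(F3)** For a nonempty set $S$, $\dim(\overline S\setminus S)<\dim S$.

**Lemma 2** *Let $G$ be analytic on a connected open set and algebraic over the polynomials. If no nonzero polynomial vanishes on the zero set of $G$, then $G\equiv0$.*

*Proof* Otherwise, dividing by a power of $G$ gives an identity $c_0+c_1G+\dots+c_dG^d=0$ with polynomial coefficients and $c_0\not\equiv0$. Then $c_0$ vanishes wherever $G$ does. □

## 4 Convergent reformulations of algebraic constraints

In this section the CSP is algebraic. Thus $\Gamma$ is compact and semialgebraic, and $F$ is bounded and semialgebraic on $K$.

### 4.1 Programs with contraction steps

**Definition 4** A *program* is a list of quantities $y_1,\dots,y_m$ with compact intervals $Y_1,\dots,Y_m$. The first $n$ are the inputs, with box $P_0$, and the last is the output. Each quantity after the inputs is obtained from earlier ones as

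1. a constant, a sum or a product;
2. a quotient $y_a/y_b$, where $y_b\neq0$;
3. a root $y_a^{1/l}$, where $y_a>0$ and $Y_a\subset[0,\infty)$; or
4. a *contraction step*, that is, the solution in $Y_j=[-\frac18,\frac18]$ of
$$y=a_0+y(a_1+y(a_2+\dots+y\,a_d)),\tag{1}$$
where the $a_i$ are earlier quantities with intervals in $[-\frac1{16},\frac1{16}]$.

The program is *defined* at $p$ if these conditions hold and $y_j\in Y_j$ for all $j$.

All partial Horner sums in (1) have absolute value at most $1/14$, and the right side is a contraction in $y$. Hence the solution exists, is unique and satisfies $|y|\le2|a_0|$. Every quantity is continuous and semialgebraic where the program is defined. A quantity can be given a smaller interval by copying it.

The next lemma is an algebraic counterpart of the description of definable functions by terms in [19], and is proved by the same method.

**Lemma 3** *There are finitely many programs such that, at each $p\in K$, one of them is defined and has output $F(p)$. If $F$ is piecewise radical, no contraction steps are needed.*

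*Proof* Let $D_\tau\subset K$ be the set on which the program $\tau$ is defined and outputs $F$. If no finite family of these sets covers $K$, some ultrafilter $\mathcal U$ on $K$ contains all their complements. Work in the ordered field $\mathbb R^K/\mathcal U$. Let $A$ be the ring of classes of functions that some program computes on a member of $\mathcal U$, and let $Q$ be its field of fractions. We show that $F\in A$, which is a contradiction.

Because quotients are allowed, $A$ consists exactly of the elements of $Q$ bounded by a real number. It is thus a convex valuation ring with residue field $\mathbb R$. Positive elements of $Q$ have roots of all orders in $Q$, so the value group is divisible.

Next, $A$ is henselian. Let $f\in A[Y]$, let $r\in\mathbb R$ be a simple root of its reduction, and write $f(r+Y)=\sum c_jY^j$. Then $c_0$ is infinitesimal and $c_1$ is a unit. The equation $f(r+\lambda y)=0$ reads

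$$y=-\frac{c_0}{\lambda c_1}-\sum_{j\ge2}\lambda^{j-1}\frac{c_j}{c_1}y^j .$$

For a small real $\lambda>0$, its coefficients lie in $A$ and have absolute value at most $1/16$. A contraction step gives an infinitesimal solution in $A$, as required.

An ordered field with a henselian convex valuation ring, a divisible value group and a real closed residue field is real closed [10, Sect. 4.3]. Hence $Q$ is real closed. At each $p\in K$, one of the finitely many polynomials describing the graph of $F$ vanishes at $F(p)$ without vanishing identically in $z$. One polynomial does so on a member of $\mathcal U$, so $F$ is algebraic over $Q$. Therefore $F\in Q$, and $F\in A$ since it is bounded.

For the last assertion, repeat the argument without contraction steps. The field $Q$ is still closed under real roots. It therefore contains every radical formula defined on a member of $\mathcal U$, and so contains $F$. □

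A program is turned into constraints by making its quantities variables. A quotient is written as $y_jy_b=y_a$, and every other step as its defining equation. For (1), let $w_a$ and $\omega_a$ bound the widths of the coefficients. Applying Lemma 1 to the successive Horner sums shows that one sweep gives

$$w(\mathscr Y^{\rm new})\le2w_a+\tfrac12w(\mathscr Y),\qquad \omega(\mathscr Y^{\rm new})\le2\omega_a+\tfrac12\omega(\mathscr Y)+C(w_a+w(\mathscr Y))^2.\tag{2}$$

### 4.2 Joining the programs

For a basic open set $O=\{g_1>0,\dots,g_l>0\}$, put

$$h_O=\prod_j\Bigl(g_j+\sqrt{g_j^2}\Bigr)^2.$$

This function is positive on $O$ and zero elsewhere. On a sub-box of $P_0$ of width $w$, its natural interval extension lies in $[0,\infty)$ and has width $O(w)$.

**Proposition 1** *There is an algebraic system $\mathcal M(\Gamma)$ in $z$, $p$ and new variables, with constants $C,\alpha>0$, such that the following holds.*

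*(a) Every $(z^\circ,p^\circ)\in\Gamma$ extends to a designated solution of $\mathcal M(\Gamma)$, called its witness.*

*(b) Let $\mathcal M(\Gamma)$ be part of a CSP whose current boxes contain a solution extending this witness. If the box of $p$ has width at most $\varepsilon\in(0,\frac12]$, then after at most $C\log(1/\varepsilon)$ further interval sweeps, $\underline z\ge F_{C\varepsilon^\alpha}(p^\circ)$.*

*(c) If $F$ is piecewise radical, $C$ sweeps suffice in (b).*

*Proof* We use induction on $\dim K$.

*Construction.* Take the sets $D_\tau$ from Lemma 3 and apply (F2) to $\mathbb R^n\setminus\overline{K\setminus D_\tau}$. This gives finitely many basic open sets $O_i$ and programs $\tau_i$ such that $\tau_i$ computes $F$ on $S_i=K\cap O_i\ne\emptyset$. By (F3), the compact set $K_1=K\setminus\bigcup O_i$ has smaller dimension than $K$. In particular, it is empty if $\dim K=0$. Put $h_i=h_{O_i}$ and $H=\sum h_i$.

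For each $i$, include the variables $y_1,\dots,y_m$ and the constraints of $\tau_i$. Add variables $e_0,\dots,e_n$ with sufficiently large intervals, and the constraints

$$e_jh_i(p)=0\quad(0\le j\le n),\qquad y_j=p_j+e_j\quad(1\le j\le n),\qquad z\ge y_m+e_0.\tag{3}$$

If $p^\circ\in S_i$, the witness has $e=0$ and the values of $\tau_i$ at $p^\circ$. Otherwise $h_i(p^\circ)=0$. The witness then uses the values of $\tau_i$ at a chosen point of $S_i$, and $e$ absorbs the differences.

If $K_1\neq\emptyset$, let $\Gamma_1$ be the part of $\Gamma$ above $K_1$. By (F1), there are $C_0$ and $l$ such that every $(z,p)\in\Gamma$ is within $R(p)=C_0H(p)^{1/l}$ of $\Gamma_1$. Include $\mathcal M(\Gamma_1)$ on new variables $(z',p')$, together with

$$p_j-R(p)\le p_j'\le p_j+R(p),\qquad z\ge z'-R(p).\tag{4}$$

The witness uses a point of $\Gamma_1$ nearest to $(z^\circ,p^\circ)$, and the witness of that point. This proves (a).

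*Choice of exponents.* Enlarging $C$ makes (b) trivial for $\varepsilon$ bounded away from zero, so let $\varepsilon$ be small. By (F1), there is $M\ge1$ such that every divisor in $\tau_i$ has absolute value at least $ch_i^M$ on $S_i$. Let $l_0\ge2$ bound the orders of the roots in the programs, and let $m_0$ bound their lengths. Put $\alpha_j=(2l_0)^{-j}$ and $\gamma=\alpha_{m_0}/(4M)$. All boxes contain the witness at all times.

*Case 1: $H(p^\circ)\ge\varepsilon^\gamma$.* Some $h_i(p^\circ)$ is at least $c\varepsilon^\gamma$. The box of $h_i$ has width $O(\varepsilon)$ and so excludes zero. By Lemma 1, one sweep reduces all $e_j$ to zero, and a second gives the inputs of $\tau_i$ width at most $\varepsilon$.

We claim that each $y_j$ in turn reaches width at most $\varepsilon^{\alpha_j}$. Suppose that its predecessors have width at most $\eta=\varepsilon^{\alpha_{j-1}}$.

- A constant, sum or product has width at most $C\eta$ after one sweep.
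- A root has width at most $\eta^{1/l_0}$ after one sweep.
- A divisor has absolute value at least $c\varepsilon^{\gamma M}\ge c\eta^{1/4}$ at the witness, and at least half of this on its box. The quotient has width at most $C\eta^{1/2}$ after one sweep.
- By (2), a contraction step has width at most $5\eta$ after $\lceil\log_2(1/\varepsilon)\rceil$ sweeps.

For small $\varepsilon$, each bound is at most $\eta^{1/(2l_0)}=\varepsilon^{\alpha_j}$. One more sweep through (3) gives $\underline z\ge F(p^\circ)-\varepsilon^{\alpha_{m_0}}$.

*Case 2: $H(p^\circ)<\varepsilon^\gamma$.* Then $K_1\ne\emptyset$, since otherwise $H$ has a positive minimum on $K$. The box of $R$ is bounded by $O(\varepsilon^{\gamma/l})$. After one sweep through (4), both this bound and the width of $p'$ are at most $\varepsilon'=C\varepsilon^{\gamma/l}$.

Let $q$ be the witness value of $p'$. By induction and $\Gamma_1\subset\Gamma$, another $O(\log(1/\varepsilon))$ sweeps give $\underline z'\ge F_{\delta'}(q)$, where $\delta'=C(\varepsilon')^{\alpha'}$ and $\alpha'>0$. Since $\|q-p^\circ\|\le\varepsilon'$, one more sweep gives $\underline z\ge F_{\delta'+\varepsilon'}(p^\circ)$.

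This proves (b). Only contraction steps required an unbounded number of sweeps, so (c) follows from Lemma 3. □

### 4.3 Convergence of the reformulation

**Theorem 1** *Every algebraic CSP has an algebraic reformulation, with constants $C,\alpha>0$ and $\rho\in(0,1)$, such that the following holds for all $k\ge1$, all boxes $P\subset P_0$ of width $w$, and all $p\in P$.*

*(a) $\check F_k(P,p)\ge F_\delta(p)$, where $\delta=C(w^\alpha+\rho^k)$.*

*(b) There is a fixed closed semialgebraic set $K_1\subset K$ of smaller dimension such that, for every compact $K'\subset K\setminus K_1$,*
$$F(p)-\check F_k(P,p)\le C_{K'}(w^2+\rho^k)\qquad\text{if }p\in K'.$$

*(c) If $F$ is piecewise radical, the terms $\rho^k$ can be omitted for all $k$ beyond a fixed $k_0$.*

*Proof* Keep the original constraints and add $\mathcal M(\Gamma)$. Write $\mathbb R^n\setminus K$ as a finite union of basic open sets, let $H_0$ be the sum of their functions $h_O$, and add $H_0(p)=0$. By Proposition 1(a), this is a reformulation.

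(a) If the first sweep does not return the empty set, then $H_0(p)\le Cw$. By (F1), some $p^\circ\in K$ is within $Cw^{1/l}$ of $p$. Enlarge $P$ to a box of width $w'\le Cw^{1/l}$ that contains $p^\circ$. This can only weaken the interval bounds. Apply Proposition 1(b), with its constant $C$, to $\varepsilon=\max(w',e^{-k/C})$. The case $\varepsilon>\frac12$ is covered by enlarging the constant in $\delta$.

(b) Let $K_1$ be as in the construction. For $p\in K'$, some $h_i(p)$ is at least a constant $c_{K'}>0$. On the compact set $K\cap\{h_i\ge c_{K'}\}$, all divisors and radicands of $\tau_i$ are bounded away from zero. By soundness, all objects contain a solution extending the witness of $(F(p),p)$.

Let $\varepsilon\ge w$ be small. After two sweeps, the objects of the $e_j$ are zero, and the inputs have box width at most $\varepsilon$ and relaxation width zero. By Lemma 1 and (2), each quantity in turn reaches box width $O(\varepsilon)$ and relaxation width $O(\varepsilon^2)$. This takes at most $3\lceil\log_2(1/\varepsilon)\rceil$ sweeps for a contraction step and one sweep otherwise.

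Then (3) gives $\check F_k(P,p)\ge F(p)-C_{K'}\varepsilon^2$ once $k\ge C\log(1/\varepsilon)$, with $C$ independent of $K'$. Take $\varepsilon=\max(w,e^{-k/C})$. If this is not small, the claim follows by enlarging $C_{K'}$.

(c) The numbers of sweeps are now independent of $\varepsilon$. Let $\varepsilon$ decrease to $w'$ in (a) and to $w$ in (b). □

*Remark 1* For fixed $p\in K$, the function $\delta\mapsto F(p)-F_\delta(p)$ is semialgebraic and tends to zero, so it is $O(\delta^\beta)$ for some $\beta>0$. Thus $\check F_k([p,p],p)\to F(p)$ geometrically. If there is at most one feasible point for each $p$, then $F$ is continuous on $K$, and Hölder continuous by (F1). The geometric rate is then uniform on $K$. Adding one system $\mathcal M$ for each bound of each dependent variable treats all of them at once.

## 5 Lower bounds in the absence of a closed form

Fix a reformulation over a tame library $\mathscr L$. A *feasible vector* $v\in\mathbb R^N$ lists the factor values at one of its feasible points. Sums and products with identical operands are regarded as univariate functions.

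By cell decomposition [18], removing finitely many break points splits the domain of each univariate function in use into open intervals. On each of these *pieces*, the function is constant or is $C^1$ with nonvanishing derivative. Let $E\subset\mathbb R$ be a finite set that contains zero, the constants of the reformulation, the endpoints of the initial intervals, the break points, and the values on constant pieces.

### 5.1 Solved factors

**Definition 5** The *solved* factors of a feasible vector $v$ form the smallest set with these properties.

1. Parameters, and factors with value in $E$, are solved.
2. If all operands of an operation are solved, so is its result.
3. If one operand and the result of a sum, or of a nonzero product, are solved, so is the other operand.
4. If the result of a univariate function is solved and its operand lies in a nonconstant piece, the operand is solved.

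A solved factor is reached by at most $N$ applications of these rules. Hence there is a finite list of $\mathscr L$-formulas, depending only on the reformulation and $E$, such that every solved factor equals the value at $p$ of a listed formula.

Say that intervals or objects have *margin* $r$ at $v$ if they contain $v_j$ for solved $j$, and $[v_j-r,v_j+r]$ for unsolved $j$.

**Lemma 4** *For each feasible vector $v$ there are $r_0>0$ and $\sigma\in(0,1)$ with the following property. If the initial objects and all valid bounds used have margin $r\le r_0$, then after $k$ sweeps the objects have margin $\sigma^kr$. The same constants serve for all nearby feasible vectors with the same solved factors and the same coordinates in $E$.*

*Proof* Take $r_0$ smaller than the distance from the unsolved coordinates to $E$. An unsolved constraint value is strictly negative, so intersection with the constraints preserves the margin.

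Consider an operation involving an unsolved factor $j$. We claim that $v_j$ can be changed by any small $t$ while staying on the graph of the operation, keeping solved factors fixed and changing the others by at most $\Lambda|t|$, for some $\Lambda>1$.

- In a sum or a nonzero product, two solved factors force the third. Hence a second factor is unsolved. With the remaining factor fixed, it is a $C^1$ function of $v_j$.
- In a zero product, the result and a zero operand are solved. Thus $j$ is the other operand and can move freely.
- For a univariate function, the operand is unsolved by rule 2, and so lies in a piece. On a constant piece the result is solved and the operand can move freely. On any other piece both factors are unsolved and are related by a local diffeomorphism.

After decreasing $r_0$, one $\Lambda$ works for all operations and all nearby vectors of the stated kind. By soundness, an update turns margin $r$ into margin at least $r/\Lambda$. Take $\sigma=\Lambda^{-2N}$. □

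**Theorem 2** *For every reformulation over a tame library $\mathscr L$, there are finitely many $\mathscr L$-formulas with the following property. If $p\in K$ and none of them has the value $F(p)$ at $p$, then there are $c,\sigma>0$ such that*
$$F(p)-\check F_k(P,p)\ge c\sigma^k\qquad\text{for all }k\text{ and all }P\ni p.$$

*Proof* Take a feasible vector above $p$ with $z=F(p)$. Then $z$ is unsolved. The initial objects have margin $r_0$, because the endpoints of the initial intervals lie in $E$. Apply Lemma 4. □

**Corollary 1** *For an algebraic CSP, write $\Delta_k(p)=F(p)-\check F_k([p,p],p)$. The following are equivalent.*

*(i) $F$ is piecewise radical.*

*(ii) For some algebraic reformulation and some $k$, $\Delta_k$ vanishes on $K$.*

*(iii) For some algebraic reformulation, $\Delta_k(p)^{1/k}\to0$ for every $p\in K$.*

*Proof* Theorem 1(c) shows that (i) implies (ii), which clearly implies (iii). Theorem 2 shows that (iii) implies (i). □

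### 5.2 Convergence order of the relaxations

In branch-and-bound, the intervals of the dependent variables shrink together with $P$. The next result allows them to shrink as fast as possible.

**Theorem 3** *Let $\mathscr L$ be tame, and let $U\subset K$ be open in $\mathbb R^n$. Suppose that $F$ agrees with no $\mathscr L$-formula on any nonempty open subset of $U$. For every reformulation over $\mathscr L$, there is an open dense set $U'\subset U$ on which $F$ is $C^2$ and the following holds. For each compact subset of $U'$, there are $c>0$ and $\sigma\in(0,1)$ such that, even with valid bounds,*
$$F(p)-\check F_k(P,p)\ge c\,\sigma^k\operatorname{dist}(p,\partial P)$$
*for all $p$ in that subset, all $P\ni p$ and all $k$.*

*Proof* Definable choice [18] gives a definable feasible vector $v(p)$ with $z=F(p)$ for $p\in K$. By cell decomposition, finitely many open cells cover a dense subset of $U$, and on each of them $v$ is $C^2$ and every coordinate is constant or has nonvanishing gradient. Add the constant values to $E$.

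Delete the points at which a nonconstant coordinate takes a value in $E$. Also delete the closures of the sets on which $F$ agrees with a listed formula. These sets are definable and have no interior in $U$, so they are nowhere dense in $U$. Let $U'$ be the part of $U$ that remains. There $z$ is unsolved, and the set of solved factors is locally constant.

On a compact subset of $U'$, the constants of Lemma 4 can be chosen uniformly, and the gradients of unsolved coordinates are bounded away from zero. Valid bounds contain $v(q)$ for all $q\in P\cap K$. They therefore have margin $c\operatorname{dist}(p,\partial P)$ at $v(p)$, and so do the initial objects. Decrease $c$ until this is at most $r_0$, and apply Lemma 4. □

At the center of a cube of width $w$, the error is at least $c\sigma^kw/2$. A fixed number of sweeps thus gives at most first order, and an error $O(w^2)$ needs $\Omega(\log(1/w))$ sweeps. For algebraic CSPs this matches Theorem 1(b).

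For these CSPs, exp and log do not change the hypothesis of Theorem 3. The proof is a real version of a classical argument [15].

**Lemma 5** *If a semialgebraic function $F$ equals an $\mathscr L_{\exp}$-formula on a nonempty open set, then it equals a radical formula on a smaller one.*

*Proof* Pass to a ball on which all intermediate quantities are analytic. The formula gives a tower of fields $Q_0=\mathbb R(p)$, $Q_j=Q_{j-1}(\theta_j)$, whose last member contains $F$. Each $\theta_j$ is a root, exponential or logarithm of some $a\in Q_{j-1}$, and each field is closed under the partial derivatives $\partial$.

Suppose that $\theta_j$ is algebraic over $Q_{j-1}$, with minimal polynomial $Y^d+c_{d-1}Y^{d-1}+\dots+c_0$. Differentiate this relation. If $\theta_j=e^a$, minimality gives $\partial c_0=d\,c_0\,\partial a$, so $\theta_j^d/c_0$ is constant. If $\theta_j=\log a$, it shows that $d\,\theta_j+c_{d-1}$ is constant. Thus every algebraic step adjoins a real root.

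The remaining generators $t=(t_1,\dots,t_r)$ are algebraically independent over $\mathbb R(p)$. Near a suitable point $p^\circ$ we have $F(p)=\Phi(p,t(p))$, where $\Phi$ is a radical formula whose divisors and radicands do not vanish at $(p^\circ,t(p^\circ))$. By Lemma 2, $\Phi(p,t)-F(p)$ vanishes identically near this point. Hence $F(p)=\Phi(p,t(p^\circ))$ near $p^\circ$. □

## 6 A polynomial lower bound for an exponential constraint

Consider the CSP

$$z+e^z=p,\qquad z\in[-1,1],\quad p\in[0,2].\tag{5}$$

Its solution $F(p)$ is unique and analytic, and the derivative of the constraint with respect to $z$ lies between 1 and 4. We show that the uniform geometric convergence of Remark 1 is nevertheless impossible.

Fix a reformulation of (5) over $\mathscr L_{\exp}$. Each exp or log operation links two factors by $b=e^a$; call $(a,b)$ an *exponential pair*. The other operations, the constraints, the initial intervals, and the positivity of all $b$ and of $p-z$ are conditions on the signs of finitely many polynomials in $v$. Call these the *algebraic conditions*.

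### 6.1 Chains

**Definition 6** A *chain of radius $T$* above $p$ is a sequence $v^{-T},\dots,v^T\in\mathbb R^N$ of vectors with parameter $p$ that satisfy the algebraic conditions and

$$b(v^t)=\exp a(v^{t+1})\qquad(-T\le t<T)\tag{6}$$

for every exponential pair.

**Lemma 6** *If a chain above $p$ has radius $2Nk$ and lies within all valid bounds used, then $\check F_k(P,p)\le z(v^0)$.*

*Proof* The initial objects contain the whole chain. Suppose that the objects contain $v^t$ for $|t|\le j$. By soundness, algebraic updates and intersections preserve this. For an exponential pair and $|t|\le j-1$, the points $(a(v^{t+1}),b(v^t))$ and $(a(v^t),b(v^{t-1}))$ lie on the graph of exp and in the current objects. Its update therefore keeps $b(v^t)$ and $a(v^t)$. After at most $2Nk$ updates, $v^0$ remains. □

### 6.2 Two auxiliary results

Additional exponential pairs might be expected to overdetermine (6). The following lemma, which is the main step in Ax's theorem [1], prevents this. Let $\mathbb M$ be the field of convergent real Laurent series in $s$, and let $\Omega$ denote Kähler differentials.

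**Lemma 7** *Let $Q\subset\mathbb M$ be a field containing $\mathbb R$, a nonconstant element $p$, and elements $a_i$ and $b_i=e^{a_i}$ for $1\le i\le r$. If the $a_i$ are linearly independent over $\mathbb Q$ modulo $\mathbb R$, then the forms $\psi_i=da_i-db_i/b_i$ are linearly independent in $\Omega_{Q/\mathbb R(p)}$.*

*Proof* A dependence gives $\sum c_i\psi_i=c_0\,dp$ in $\Omega_{\mathbb M/\mathbb R}$. Pairing with $D=d/ds$ shows that $c_0=0$. The Lie derivative along $D$ annihilates each $\psi_i$. Hence a shortest relation with one coefficient equal to 1 has real coefficients.

Write these as $c_i=\sum_l n_{il}\gamma_l$, with integers $n_{il}$ and rationally independent reals $\gamma_l$. With $u_l=\prod_i b_i^{n_{il}}$, we obtain

$$\sum_l\gamma_l\frac{du_l}{u_l}=d\Bigl(\sum_ic_ia_i\Bigr).$$

By [16, Proposition 4], such an identity with rationally independent constants $\gamma_l$ forces every $u_l$ to be algebraic over the ground field. Thus $\sum_in_{il}a_i$ is constant for every $l$, and all $n_{il}$ vanish. This is a contradiction. □

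**Lemma 8** *Let $A,B$ be real $m\times m$ matrices with entries bounded by $\beta\ge1$ and $\det(A-B)\ne0$. The map*
$$(\xi_0,\dots,\xi_L)\mapsto(A\xi_{t+1}-B\xi_t)_{0\le t<L}$$
*has a linear right inverse of norm at most $C_m\beta^{m-1}L^m/|\det(A-B)|$.*

*Proof* Let $S$ be the forward shift, and factor

$$\chi(\lambda)=\det(\lambda A-B)=\chi(1)\prod_i\frac{\lambda-\lambda_i}{1-\lambda_i}.$$

Solve $(S-\lambda_i)u=g$ forward from zero if $|\lambda_i|\le1$, and backward from zero otherwise. On sequences of length at most $L+m$, this gives $(S-\lambda_i)/(1-\lambda_i)$ a right inverse of norm at most $2(L+m)$.

Composing these inverses and taking real parts solves $\chi(S)u=g$ with $\|u\|\le C_mL^m\|g\|/|\chi(1)|$. Pad $u$ with zeros to length $L+m$, and put $\xi=\operatorname{adj}(SA-B)\,u$. □

### 6.3 Existence of long chains

**Theorem 4** *For every reformulation of (5) over $\mathscr L_{\exp}$, there are $c,M>0$ and points $p_k\in(1,\frac32)$ such that, for all $k\ge1$ and all $P\ni p_k$,*
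$$F(p_k)-\check F_k(P,p_k)\ge c\,k^{-M}.$$
*With valid bounds, the error is still at least $c\,k^{-M}\operatorname{dist}(p_k,\partial P)$.*

*Proof* *Step 1: an arc of solutions.* The feasible vectors form a compact semianalytic set, and those with $p>1$ accumulate at one with $p=1$. The curve selection lemma [13] gives an analytic arc $v(s)$ of feasible vectors with $p(0)=1$ and $p(s)>1$ for small $s>0$. Then $0<z(s)\le Cs$.

Let $Q=\mathbb R(v_1,\dots,v_N)\subset\mathbb M$. Each nonzero element of $\mathbb M$ is asymptotic to a nonzero multiple of a power of $s$. Below, $s$ is sufficiently small, and $\mu$ is one sufficiently large integer independent of $s$ and $k$.

Put $(a_1,b_1)=(z,p-z)$. Add exponential pairs $(a_i,b_i)$, $2\le i\le r$, so that $a_1,\dots,a_r$ is a basis, modulo $\mathbb R$, of the rational span of $z$ and all first members of exponential pairs. By Lemma 7, $dz\ne0$ in $\Omega_{Q/\mathbb R(p)}$. We can thus choose a transcendence basis $x=(x_1,\dots,x_d)$ of $Q$ over $\mathbb R(p)$ among the $v_j$, with $x_1=z$.

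*Step 2: a chart for the algebraic conditions.* The minimal polynomial of $v_j$ over $\mathbb R(p,x)$ gives a polynomial equation $f_j(p,x,v_j)=0$. Its derivative in the last argument is nonzero in $\mathbb M$, and hence at least a power of $s$ in absolute value. The $f_j$ are fixed and the arc is bounded. The implicit function theorem therefore gives an analytic, algebraic map $\Phi_s$ on the cube of radius $s^\mu$ about $(p(s),x(s))$, with value $v(s)$ at the center. Its first and second derivatives are bounded by $s^{-\mu}$.

Suppose that a polynomial $g$ vanishes on the arc. Then $g\circ\Phi_s$ vanishes on a piece of the curve $(p(\cdot),x(\cdot))$. No nonzero polynomial vanishes on that piece, so $g\circ\Phi_s\equiv0$ by Lemma 2. Every other polynomial in the algebraic conditions has absolute value at least a power of $s$ at $v(s)$. It keeps its sign on the cube once $\mu$ is large. Thus all values of $\Phi_s$ satisfy the algebraic conditions.

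Now fix $p=p(s)$ and put $A_i=a_i\circ\Phi_s$ and $B_i=\log(b_i\circ\Phi_s)$. We may assume the same derivative bounds for these functions. We seek points $x^t$ in the cube with

$$A_i(x^{t+1})=B_i(x^t)\qquad(1\le i\le r,\ -T\le t<T),\tag{7}$$

where $T\le1/s$. Any other exponential pair satisfies identities $\nu a=\sum\nu_ia_i+\gamma$ and $b^\nu=e^\gamma\prod b_i^{\nu_i}$, with integers $\nu\ne0$, $\nu_i$ and a real $\gamma$. These identities persist under $\Phi_s$. Hence (7) implies (6) for $v^t=\Phi_s(p,x^t)$.

*Step 3: the first equation.* For $i=1$, equation (7) reads $z^{t+1}=\log(p-z^t)$. Within distance $s$ of $z(s)$, this map and its inverse have derivatives of absolute value at most $1+Cs$. For $0<\eta\le s^{6\mu}$, start at $z^0=z(s)-\eta$ and iterate in both directions. Since $T\le1/s$, we obtain $|z^t-z(s)|\le C\eta$ for $|t|\le T$.

*Step 4: the other equations.* The Jacobian of $(A_i-B_i)_i$ with respect to $x$, taken at the center, has entries in $Q$. Its rows are the coordinates of the forms $\psi_i$ in the basis $dx_1,\dots,dx_d$. By Lemma 7 it has rank $r$, and its first row is $(1+e^{-z},0,\dots,0)$. Hence rows $2,\dots,r$ have a nonzero maximal minor that avoids the first column.

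Let $\xi^t$ be the displacements of the $r-1$ coordinates of this minor. Keep all remaining coordinates except $z$ at their central values. If $r=1$, there is nothing to solve. Otherwise, the equations (7) for $i\ge2$ take the form

$$\mathcal D\xi+\mathcal N(\xi)=0,$$

where $\mathcal D$ is their linearization in $\xi$ at the center. By Lemma 8, $\mathcal D$ has a right inverse $\mathcal D^+$ of norm at most $s^{-\mu}$.

Put $R=s^{-3\mu}\eta\le s^{3\mu}$. By Step 3 and the derivative bounds, $\|\mathcal N(0)\|\le Cs^{-\mu}\eta$, and $\mathcal N$ has Lipschitz constant at most $Cs^{-\mu}R$ on the ball of radius $R$. The map $-\mathcal D^+\mathcal N$ therefore has Lipschitz constant at most $Cs^\mu\le\frac12$ there, and moves the origin by at most $Cs^\mu R\le R/2$. Its fixed point solves (7).

In either case we have a chain with

$$z(v^0)=F(p(s))-\eta,\qquad \|v^t-v(s)\|\le s^{-4\mu}\eta.\tag{8}$$

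*Step 5: the error.* Choose a small constant $s_0\le1/(2N)$, and put $s=s_0/k$, $T=2Nk$ and $p_k=p(s)$. With $\eta=s^{6\mu}$, Lemma 6 proves the first assertion for $M=6\mu$.

For the second, let $\ell=\operatorname{dist}(p_k,\partial P)\le1$; the case $\ell=0$ is trivial. Coordinates that are constant on the arc are constant on the chain. For any other coordinate, $dv_j/dp$ is a nonzero element of $\mathbb M$. On the part of the arc between $s/2$ and $2s$, it has constant sign and absolute value at least $s^\mu$. This part covers all parameters within $s^\mu$ of $p_k$.

Valid bounds therefore contain $[v_j(s)-s^{2\mu}\ell,\ v_j(s)+s^{2\mu}\ell]$. By (8), they contain the chain for $\eta=s^{6\mu}\ell$, and Lemma 6 applies again. □

*Remark 2* Center $P$ at $p_k$. Then an error $O(w^2)$ on all boxes of width $w$ requires $\Omega(w^{-1/M})$ sweeps, even with exact interval bounds. The proof also allows all algebraic conditions to be imposed jointly and exactly between any two updates, since every member of the chain satisfies them.

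## 7 Consequences for global optimization

Consider a program with an algebraic objective and algebraic constraints, and make the objective a dependent variable $z$. The relaxation (R1) of [22] then gives the bound $\inf_{p\in P}\check F_k(P,p)$. After reformulation, its convergence needs no uniqueness assumption.

**Corollary 2** *For every partition of the variables of such a program, there is a reformulation with the following property. If boxes $P_j\ni p^*$ have widths $w_j\to0$ and $k_j\to\infty$ sweeps are used, then the bounds (R1) converge to $F(p^*)$. If $p^*\notin K$, infeasibility is eventually detected.*

*Proof* By Theorem 1(a), the bounds lie between $F_{\delta_j+w_j}(p^*)$ and $F(p^*)$, where $\delta_j\to0$. If $p^*\notin K$, the first of these is eventually $+\infty$. □

Conversely, too few sweeps cause clustering. The volume count follows [9,21].

**Corollary 3** *In the setting of Theorem 3, consider minimizing $z+q(p)$, where $q$ is factorable and $C^2$. Suppose that $F+q$ attains its minimum $f^*$ at $p^*\in U'$. Let $K$ be covered by boxes with side ratios at most $\kappa$, whose bounds (R1), computed with at most $k$ sweeps and any valid bounds, are at least $f^*-\varepsilon$. For small $\varepsilon$, there are at least $c(\sigma^k/\sqrt\varepsilon)^n$ boxes.*

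*Proof* Let a box $P$ with shortest side $2a$ meet the cube of radius $\sqrt\varepsilon$ about $p^*$, and put $r=\min(a,\sqrt\varepsilon)$. Some $p\in P$ satisfies $\operatorname{dist}(p,\partial P)\ge r$ and $\|p-p^*\|\le2\sqrt\varepsilon$. By Theorem 3,

$$f^*-\varepsilon\le\check F_k(P,p)+q(p)\le f^*+C\varepsilon-c\sigma^kr.$$

Thus $r\le C'\varepsilon/\sigma^k$. If $C'\sqrt\varepsilon\ge\sigma^k$, the assertion is trivial for small $c$. Otherwise $r=a$, and $P$ has volume at most $(2\kappa C'\varepsilon/\sigma^k)^n$. Compare this with the volume $(2\sqrt\varepsilon)^n$ of the cube. □

## 8 Illustrative examples

*Example 1* Let $4z^3+3z=p$ with $z\in[-1,1]$ and $p\in[-7,7]$. Then $F=(u-1/u)/2$, where $u=(p+\sqrt{p^2+1})^{1/3}$. By Corollary 1, a fixed number of sweeps suffices after reformulation.

*Example 2* Let $4z^3-3z=p$ with $z\in[\frac12,1]$ and $p\in[-1,1]$. The solution is unique in the box and singular at $p=-1$. It is radical on no interval, by the classical argument for the *casus irreducibilis*.

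Indeed, all three roots are real for $|p|<1$. Adjoin the real square root of the discriminant to $\mathbb R(p)$; the cubic stays irreducible. In a tower of real radical extensions of prime degree, the first field containing a root has degree 3 over its predecessor and is a splitting field of the cubic over it. Being normal and generated by a cube root, it contains a nonreal cube root of unity, which is impossible.

By Remark 1, some reformulation reaches uniform accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ sweeps. By Lemma 5 and o-minimality, each $\mathscr L_{\exp}$-formula agrees with $F$ at only finitely many points. Theorem 2 then shows that no reformulation over $\mathscr L_{\exp}$ improves this order.

*Example 3* Let $z^5+z=p$ with $z\in[0,1]$ and $p\in[0,2]$. The four complex critical values are distinct, so the Galois group over $\mathbb C(p)$ is transitive and generated by transpositions. It is therefore $S_5$, and the conclusions of Example 2 hold.

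*Example 4* The exponent in Theorem 4 must depend on the reformulation. For (5) and any $m\ge1$, the theorems of Taylor and Weierstrass give a polynomial $g$ with $|F(p)-g(p)|\le(p-1)^{2m}/12$ on $[0,2]$. Add the corresponding two inequalities for $z$, and let $P=[p,p]$.

Since $|F(p)|\ge|p-1|/3$, one sweep gives a box of width at most $(p-1)^{2m}/6$ on which $|z|\ge|p-1|/6$. Each further sweep multiplies this width by at most $e^{-|p-1|/6}$, through $z=p-e^z$ if $p<1$ and through $z=\log(p-z)$ if $p>1$. The worst-case error is thus $O(k^{-2m})$. Every polynomial rate can be reached, and by Theorem 4 no reformulation over $\mathscr L_{\exp}$ beats them all.

## 9 Conclusion

The number of sweeps needed by reverse McCormick propagation has been bounded over all fixed reformulations. For algebraic constraints, a failure to converge can always be repaired, for any partition of the variables. Algebraic reformulations can improve on the geometric rate at all parameter values exactly when the bounds are piecewise radical. With exp and log, even a regular scalar equation can force a polynomial worst-case rate. The lower bounds use only soundness, so tighter rules for the individual operations cannot remove them. Doing so requires a change of model, such as a larger library or linearizations that depend on the current box.

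Two questions remain open. The first is how large the reformulation of Theorem 1 must be. The second is whether some system over $\mathscr L_{\exp}$ with a unique regular solution has no convergent reformulation at all.
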